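# What the limiting spectrum of Kendall's rank correlation matrix determines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Wang found the limiting spectral distribution of Kendall's rank correlation matrix for weakly dependent components when $p/n\to c$. We show that their result, unlike the generalized Marčenko–Pastur law, cannot be inverted. Under their assumptions and convergence of the population spectra, suppose that the limiting laws are known at $m$ distinct ratios $c$. A limiting linear spectral statistic of the population Kendall matrix, with a real-analytic test function, is then determined if and only if that function is a polynomial of degree at most $\max\{2,2m-1\}$. The counterexamples are Gaussian, with correlation matrices arbitrarily close to the identity in spectral norm. We also construct two Gaussian populations whose Pearson, Spearman and Kendall population matrices have the same respective limiting spectra, but whose sample Kendall matrices have different limits at every ratio.

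**MSC2020 subject classifications:** Primary 62H12, 60B20; secondary 46L54.

**Keywords:** Free cumulants, identifiability, Kendall's rank correlation matrix, limiting spectral distribution.

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, the eigenvalues of a sample correlation matrix give a distorted picture of the population eigenvalues. Random matrix theory describes this distortion. For a symmetric $p\times p$ matrix with eigenvalues $\lambda_1,\dots,\lambda_p$, the *empirical spectral distribution* (ESD) is $p^{-1}\sum_i\delta_{\lambda_i}$. A deterministic weak limit of ESDs is a *limiting spectral distribution* (LSD), and an average $p^{-1}\sum_i f(\lambda_i)$ is a *linear spectral statistic*.

For the sample covariance matrix, the equation of Marčenko and Pastur (1967) maps the population LSD to the sample LSD. This map is one-to-one for each ratio $c=\lim p/n$. Its injectivity underlies the spectrum estimators of El Karoui (2008), Bai, Chen and Yao (2010) and Ledoit and Wolf (2015). For Gaussian populations with bounded spectral norm, the same equation governs Pearson's matrix (El Karoui, 2009), Spearman's matrix (Wu and Wang, 2022) and the normal-scores matrix (Karamikabir and Arashi, 2026). In each case a single sample LSD determines the LSD of the corresponding population matrix.

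For Kendall's matrix with independent components, Bandeira, Lodhia and Rigollet (2017) obtained the LSD, Bao (2019) the Tracy–Widom limit, and Li, Wang and Li (2021) the central limit theorem for linear spectral statistics. Later work treats $p\asymp n^2$ (Bousseyroux, Espana and Smerlak, 2025), ties (Dörnemann, Fleermann and Heiny, 2025) and moderately large dimensions (Shevade and Bhattacharjee, 2026).

The closest work is Li, Wang and Wang (2023), who allow dependent components. Their equation involves two population matrices, and they point out that the eigenvectors of these matrices enter the limit. That observation concerns the passage from population to sample. It leaves open whether the sample LSD determines the population spectrum. We know of no earlier answer, even for Gaussian data.

**Table 1.** Information in the sample LSD, for Gaussian populations with bounded spectral norm.

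| Matrix | LSD under dependence | Population moments determined by $m$ ratios |
|---|---|---|
| Covariance | Marčenko and Pastur (1967) | all, already for $m=1$ |
| Pearson | El Karoui (2009) | all, already for $m=1$ |
| Spearman | Wu and Wang (2022) | all, already for $m=1$ |
| Kendall | Li, Wang and Wang (2023) | exactly the first $\max\{2,2m-1\}$ (this paper) |

We show that the answer is negative, and we find the exact number of moments that survive. It is natural to allow several ratios, because subsamples of one data set provide them. One ratio does not determine the third population moment, and no finite set of ratios determines the limiting normalized log-determinant. Any infinite set of ratios determines the whole population LSD.

Section 2 recalls the limiting law and rewrites it in terms of free cumulants. Section 3 gives the positive result. Section 4 states the matching negative result and describes the Gaussian examples. All proofs are in the Appendix.

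## 2. Background on Kendall's rank correlation matrix

### 2.1. The limiting law

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be i.i.d. with a density. Put $\mathbf A_{ij}=\operatorname{sign}(\mathbf x_i-\mathbf x_j)$, taken componentwise, and $\mathbf A_1=\mathbb E(\mathbf A_{12}\mid\mathbf x_1)$. Define

$$
\mathbf K_n=\binom n2^{-1}\sum_{i<j}\mathbf A_{ij}\mathbf A_{ij}^{\mathsf T},\qquad
\Sigma_1=\operatorname{cov}(\mathbf A_{12}),\quad \Sigma_2=\operatorname{cov}(\mathbf A_1),\quad \Sigma_3=\Sigma_1-2\Sigma_2 .
$$

The population Kendall matrix is $\Sigma_1$, and the population Spearman matrix is $3\Sigma_2$. Both $\Sigma_2$ and $\Sigma_3$ are positive semidefinite with diagonal entries $1/3$. We write $\|\cdot\|$ for the spectral norm and $\psi[\cdot]=\lim_p p^{-1}\operatorname{tr}[\cdot]$.

A *population* is a sequence of distributions, one for each $p$. We call it *regular* if the following conditions hold.

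- **(R1)** $\operatorname{var}(\mathbf A_{12}^{\mathsf T}\mathbf A_{13})=o(p^2)$, and $\operatorname{var}(\mathbf A_1^{\mathsf T}\mathbf B\mathbf A_1)=o(p^2)$ for all deterministic $\mathbf B$ of bounded norm.
- **(R2)** $\sup_p\|\Sigma_1\|<\infty$.
- **(R3)** For all real $\alpha,\beta$, the matrix $\mathbf M(\alpha,\beta)=2\alpha\Sigma_2+\beta\Sigma_3$ has an LSD $\mu_{\alpha,\beta}$.

Given (R2), condition (R3) always holds along a subsequence. The object we wish to recover is $\mu=\mu_{1,1}$, the LSD of $\Sigma_1$.

**Theorem 2.1** (Li, Wang and Wang, 2023, Theorem 3.1). *Assume (R1), (R2) and $p/n\to c\in(0,\infty)$. Suppose that for each $z\in\mathbb C^+$ the equation*

$$
\frac1x=1+c\,\psi\big[2\Sigma_2(\mathbf M(x,1)-z\mathbf I)^{-1}\big] \tag{2.1}
$$

*has a solution $x\in\mathbb C^-$, and that $s(z)=\psi[(\mathbf M(x,1)-z\mathbf I)^{-1}]$ exists. Then the ESD of $\mathbf K_n$ converges weakly in probability to the law $\nu_c$ with $\int(\lambda-z)^{-1}d\nu_c(\lambda)=s(z)$.*

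### 2.2. Free cumulants

For a compactly supported law $\nu$, let $G_\nu(z)=\int(z-\lambda)^{-1}d\nu(\lambda)$. Its inverse near infinity has the form

$$
G_\nu^{-1}(w)=\frac1w+\Lambda_\nu'(w),\qquad \Lambda_\nu(w)=\sum_{k\ge1}\frac{\kappa_k(\nu)}k\,w^k .
$$

The numbers $\kappa_k$ are the free cumulants (Nica and Speicher, 2006). The $k$th moment equals $\kappa_k$ plus a universal polynomial in $\kappa_1,\dots,\kappa_{k-1}$. Hence the first $k$ moments and the first $k$ free cumulants determine each other.

For a regular population, $\kappa_k(\mu_{\alpha,\beta})$ is a homogeneous polynomial of degree $k$ in $(\alpha,\beta)$. By (R2) it is bounded by $C^k(|\alpha|+|\beta|)^k$ on $\mathbb C^2$. The *cumulant function*

$$
\Phi(\alpha,\beta)=\sum_{k\ge1}\frac{\kappa_k(\mu_{\alpha,\beta})}{k}=\frac{2\alpha}3+\frac\beta3+\cdots
$$

is therefore holomorphic near the origin, and $\Lambda_{\mu_{\alpha,\beta}}(w)=\Phi(\alpha w,\beta w)$. The cumulant function of a bounded random vector $(S,T)$ is defined in the same way from the laws of $\alpha S+\beta T$.

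### 2.3. Preliminary results

Let $\Phi$ be any holomorphic germ of the form $2\alpha/3+\beta/3+\cdots$. By the implicit function theorem, the equation

$$
x=1+c\,xw\,(\partial_\alpha\Phi)(xw,w) \tag{2.2}
$$

has a unique solution $x_c(w)=1+(2c/3)w+O(w^2)$ near $1$. Set

$$
\Lambda_c[\Phi](w)=\Phi(xw,w)-\frac{x-1-\log x}{c}\quad\text{at }x=x_c(w). \tag{2.3}
$$

Equation (2.2) says that the right side of (2.3) is stationary in $x$. Consequently, for an analytic family $\Phi_t$ of such germs,

$$
\partial_t\Lambda_c[\Phi_t](w)=(\partial_t\Phi_t)\big(x_c(w)w,\,w\big), \tag{2.4}
$$

where $x_c$ is computed from $\Phi_t$.

**Proposition 2.2.** *For a regular population and any $c>0$, the hypotheses of Theorem 2.1 hold, $\nu_c$ has compact support, and $\Lambda_{\nu_c}=\Lambda_c[\Phi]$.*

## 3. Moments determined by the LSD of $\mathbf K_n$

From now on $c_1,\dots,c_m$ are distinct positive numbers, $m\ge1$, and

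$$
q=\max\{2,\,2m-1\}.
$$

**Theorem 3.1.** *If two regular populations have the same laws $\nu_{c_1},\dots,\nu_{c_m}$, then their population laws $\mu$ have the same first $q$ moments. If they have the same $\nu_c$ for infinitely many $c$, then all their laws $\mu_{\alpha,\beta}$ coincide.*

For example, expanding (2.3) gives

$$
\kappa_2(\nu_c)=\kappa_2(\mu)+\frac{4c}9,\qquad
\kappa_3(\nu_c)=\kappa_3(\mu)+4c\Big(\psi[\Sigma_1\Sigma_2]-\frac13\Big)+\frac{8c^2}{27}.
$$

The mixed trace in the second formula suggests an obstruction, but it does not prove one. The law $\nu_c$ supplies infinitely many further equations, and for Gaussian data $\Sigma_2$ is a fixed entrywise function of $\Sigma_1$. A counterexample has to preserve all these equations at once while respecting that relation.

The number $2m$ has a geometric meaning. The population law is the restriction of $\Phi$ to the diagonal $\alpha=\beta$. By (2.2) and (2.4), the sample law responds to a variation of $\Phi$ only along the curve

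$$
\alpha-\beta-c\,\alpha\beta\,\partial_\alpha\Phi(\alpha,\beta)=0. \tag{3.1}
$$

This curve is tangent to the diagonal at the origin. A function that vanishes on $m$ such curves therefore vanishes to order at least $2m$ on the diagonal.

## 4. Gaussian ensemble

Let $\mathbf x_i\sim N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. Then $2\Sigma_2=a(\Sigma)$ and $\Sigma_3=b(\Sigma)$ entrywise, with

$$
a(\rho)=\frac4\pi\arcsin\frac\rho2=\frac{2\rho}\pi+O(\rho^3),\qquad
b(\rho)=\frac2\pi\arcsin\rho-a(\rho)=\frac{\rho^3}{4\pi}+O(\rho^5). \tag{4.1}
$$

Suppose that $\|\Sigma\|$ is bounded. Then (R2) holds, because $\Sigma_1$ is a convex combination of Hadamard powers of $\Sigma$ and so $\|\Sigma_1\|\le\|\Sigma\|$. Condition (R1) holds by Lemmas A3.2 and A3.3 of Li, Wang and Wang (2023).

For $\delta\in(0,1)$, let $\mathcal G_\delta$ be the class of regular Gaussian populations with $\|\Sigma-\mathbf I\|\le\delta$ for every $p$. Our main result shows that Theorem 3.1 is sharp within this class.

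**Theorem 4.1.** *Given $c_1,\dots,c_m$ and $\delta$, there is a population in $\mathcal G_\delta$ with the following property. For every real-analytic $f$ on $(0,\infty)$ that is not a polynomial of degree at most $q$, there is a second population in $\mathcal G_\delta$ whose laws satisfy*

$$
\tilde\nu_{c_j}=\nu_{c_j}\quad(j=1,\dots,m),\qquad \int f\,d\tilde\mu\ne\int f\,d\mu .
$$

The same construction compares Kendall's law with the other population spectra.

**Theorem 4.2.** *For each of the following statements, there are two populations in $\mathcal G_\delta$ for which $\Sigma$ has an LSD and the statement holds.*

*(a) They have the same $\nu_{c_1},\dots,\nu_{c_m}$, but different LSDs of $\Sigma$ and different LSDs of $\Sigma_2$.*

*(b) They have the same $\nu_{c_1}$, but different values of $\psi[\Sigma^2]$.*

*(c) They have the same LSD for each of $\Sigma,\Sigma_1,\Sigma_2,\Sigma_3$, but different $\nu_c$ for every $c>0$.*

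**Remark 4.3.** For $f$ as in Theorem 4.1, no weakly continuous function of the $m$ Kendall ESDs is a consistent estimator of $\int f\,d\mu$ on $\mathcal G_\delta$. The theorem concerns limiting laws. It does not exclude estimators that use eigenvectors or finer information about the eigenvalues. The examples are exact but perturbative, and we claim no numerical lower bound for the gap.

The construction has three steps. We call a holomorphic function *real* if it is real at real arguments.

### 4.1. Planar laws with prescribed free cumulants

Bercovici and Voiculescu (1995) showed that a small analytic perturbation of the semicircular $R$-transform is still the $R$-transform of a probability law. We need such a statement for all projections of one planar law simultaneously. Planar measures attached to matrix pencils also appear, in a different form, in Heinävaara (2023).

**Proposition 4.4.** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $H$ be real holomorphic on $\{|u|<5,\ |v|<5\}$, with $H(0,0)=0$ and $|H-(u^2+v^2)/2|\le\varepsilon_0$. Then $H$ is the cumulant function of a random vector $(U,V)$ with $|U|,|V|\le3$.*

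### 4.2. Tree structure

We use correlations that depend on distance in a regular tree, just as Toeplitz correlations depend on distance in $\mathbb Z$.

Let $\xi$ have the Kesten–McKay law, which is the spectral law of the $d$-regular tree (McKay, 1981). Its monic orthogonal polynomials are $P_0=1$, $P_1(y)=y$, $P_2(y)=y^2-d$, and $P_{j+1}=yP_j-(d-1)P_{j-1}$ for $j\ge2$. This law is the free convolution of $d$ symmetric Bernoulli laws. Thus $X=\xi/\sqrt d$ satisfies $|X|\le2$ and

$$
\Lambda_X'(w)=\frac{d}{2w}\Big(\sqrt{1+4w^2/d}-1\Big).
$$

Fix $d\ge10^4$ so large that $|\Lambda_X(w)-w^2/2|\le\varepsilon_0/4$ for $|w|\le7$. Then fix $r>0$ so small that the numbers $a_0=\sqrt d\,a(r)$ and $b_0=\sqrt d\,b(r)$ satisfy

$$
0<b_0<a_0,\qquad 2rd+29a_0<\delta. \tag{4.2}
$$

Let $J=(m+1)^2$. For $\rho\in\mathbb R^J$ near $\rho^0=(r,0,\dots,0)$, put

$$
S_\rho=\sum_{j=1}^Ja(\rho_j)P_j(\xi),\qquad T_\rho=\sum_{j=1}^Jb(\rho_j)P_j(\xi).
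$$

Write the cumulant function of $(\frac23+S_\rho,\frac13+T_\rho)$ as $g_0(\rho;\beta)+\alpha g_1(\rho;\beta)+O(\alpha^2)$. Finally, set

$$
u=a_0\alpha,\quad v=a_0\alpha+b_0\beta,\quad \Omega_R=\{(\alpha,\beta):|u|,|v|<R\},\quad
\Phi_{\rm sc}=\frac{2\alpha}3+\frac\beta3+\frac{u^2+v^2}2 .
$$

Let $\mathcal U$ be an open neighbourhood of $\rho^0$. A real holomorphic function $\Phi$ on $\Omega_5$ is *admissible with parameter* $\rho\in\mathcal U$ if

$$
|\Phi-\Phi_{\rm sc}|\le\varepsilon_0\ \text{ on }\Omega_5,\qquad \Phi=g_0(\rho;\beta)+\alpha g_1(\rho;\beta)+O(\alpha^2). \tag{4.3}
$$

For example, $\Phi^0=\Phi_{\rm sc}+\Lambda_X(v)-v^2/2$ is admissible with parameter $\rho^0$.

**Proposition 4.5.** *If $\mathcal U$ is small enough, every admissible $\Phi$ is the cumulant function of a population in $\mathcal G_\delta$.*

The correlation matrix in the proof is the sum of a sparse part and a dense part with small entries. Since $b$ is cubic at zero, the dense part changes $\Sigma_2$ and leaves $\Sigma_3$ asymptotically unchanged. This is why the terms of order $\alpha^2$ in (4.3) are free.

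### 4.3. A deformation that preserves the sample laws

Let $\mathcal D=\{w:|w|<5/(a_0+b_0)\}$, so that $(w,w)\in\Omega_5$ for $w\in\mathcal D$.

**Proposition 4.6.** *There is an admissible $\Phi^*$ such that $y(w)=(\partial_\alpha\Phi^*)(w,w)$ has no zero in $\mathcal D$ and the following holds. Let $D$ be a real polynomial, with $D(0)=0$ if $m=1$. Then there is a family $\Phi_t$, holomorphic on $\{|t|<t_0\}\times\Omega_6$ for some $t_0>0$ and admissible for real $t$, such that $\Phi_0=\Phi^*$, each $\Lambda_{c_j}[\Phi_t]$ is independent of $t$, and*

$$
\partial_t\Phi_t(w,w)\big|_{t=0}=D(w)\prod_{j=1}^m\big(-c_jw^2y(w)\big). \tag{4.4}
$$

## Appendix

### A1. Proof of Proposition 2.2

*Step 1: two identities.* Let $(\alpha,\beta)$ range over a bounded subset of $\mathbb C^2$, let $|z|$ be large, and put $w=\psi[(z\mathbf I-\mathbf M(\alpha,\beta))^{-1}]$. We claim that

$$
z=\frac1w+\alpha\,\partial_\alpha\Phi+\beta\,\partial_\beta\Phi,\qquad
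\psi\big[2\Sigma_2(z\mathbf I-\mathbf M(\alpha,\beta))^{-1}\big]=w\,\partial_\alpha\Phi, \tag{A.1}
$$

where the partial derivatives of $\Phi$ are evaluated at $(\alpha w,\beta w)$. The limits exist because the polynomials $p^{-1}\operatorname{tr}\mathbf M(\alpha,\beta)^k$ converge together with their derivatives.

For real $(\alpha,\beta)$ the first identity is the definition of $\Phi$, and it extends by analyticity. It implies

$$
\psi\big[\log(\mathbf I-\mathbf M(\alpha,\beta)/z)\big]=zw-1-\log(zw)-\Phi(\alpha w,\beta w).
$$

Indeed, the right side is stationary in $w$, so both sides have $z$-derivative $w-1/z$, and both vanish at infinity. Differentiating in $\alpha$ gives the second identity. The same argument applies to bounded random vectors, with $\mathbb E$ in place of $\psi$.

*Step 2: solvability of (2.1).* For $\Im x\le0$ and $z\in\mathbb C^+$, the matrix $\mathbf R=(\mathbf M(x,1)-z\mathbf I)^{-1}$ satisfies

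$$
\|\mathbf R\|\le1/\Im z,\qquad \Im\mathbf R\succeq(\Im z)\,\mathbf R\mathbf R^* .
$$

By Step 1 and Vitali's theorem in $z$, the limits $\psi[\mathbf R]$ and $\psi[2\Sigma_2\mathbf R]$ exist. They are continuous in $x$ by the resolvent identity.

Put $x=1/(1+\eta)$ and $\Psi(\eta)=c\,\psi[2\Sigma_2\mathbf R]$, where $\Im\eta\ge0$ and $\eta\neq-1$. Then $\Im\Psi>0$ and $|\Psi|\le 2c/(3\Im z)$. Moreover $x\Psi=c\,\psi[\mathbf I-(\Sigma_3-z\mathbf I)\mathbf R]$ is bounded, so $\Psi$ extends continuously by $\Psi(-1)=0$. Brouwer's theorem on a closed half-disc gives a fixed point. It is not $-1$, so it lies in $\mathbb C^+$. The corresponding $x\in\mathbb C^-$ solves (2.1), and $x\to1$ as $\Im z\to\infty$.

*Step 3: the formula.* Theorem 2.1 now applies. For large $\Im z$, use (A.1) with $(\alpha,\beta)=(x,1)$, so that $w=G_{\nu_c}(z)$. The second identity turns (2.1) into (2.2), and hence $x=x_c(w)$. By stationarity in $x$, the first identity becomes $z=1/w+\Lambda_c[\Phi]'(w)$.

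Thus $G_{\nu_c}$ extends holomorphically to a neighbourhood of infinity, with real values on the real axis there. So $\nu_c$ has compact support and $\Lambda_{\nu_c}=\Lambda_c[\Phi]$. ∎

### A2. Proof of Theorem 3.1

Suppose that the two cumulant functions differ, and write

$$
\tilde\Phi-\Phi=\sum_{k\ge2}\sum_{j=0}^k f_{k,j}\,(\alpha-\beta)^j\beta^{k-j}.
$$

Then $kf_{k,0}=\kappa_k(\tilde\mu)-\kappa_k(\mu)$. Let $N$ be the least value of $k+j$ with $f_{k,j}\ne0$.

Apply (2.4) to $\Phi_t=\Phi+t(\tilde\Phi-\Phi)$. At the point $(x_c(w)w,w)$ we have $\alpha-\beta=(2c/3)w^2+O(w^3)$, uniformly for $t\in[0,1]$. Integration in $t$ gives

$$
\Lambda_c[\tilde\Phi](w)-\Lambda_c[\Phi](w)=w^N\sum_{0\le j\le\min(N/2,\,N-2)}f_{N-j,j}\Big(\frac{2c}3\Big)^j+O(w^{N+1}). \tag{A.2}
$$

The sum is a nonzero polynomial in $c$. If it has $m$ distinct roots, then $N\ge\max\{2m,m+2\}=q+1$. Hence $f_{k,0}=0$ for $k\le q$, which is the first claim. The polynomial cannot have infinitely many roots, which gives the second. ∎

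### A3. Proof of Proposition 4.4

The following lemma is a form of the result of Bercovici and Voiculescu (1995). We include a proof because we need its additional conclusions.

**Lemma A.1.** *Let $\eta$ be real holomorphic on $|w|<4.5$ with $|\eta|\le\varepsilon$, and put $\zeta(w)=1/w+w+\eta(w)$. If $\varepsilon$ is small enough, there is a probability density*

$$
\varpi(\lambda)=\frac{h(\lambda)}{2\pi}\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)},\qquad \lambda_-<\lambda<\lambda_+,
$$

*whose Cauchy transform $G$ satisfies $\zeta(G(z))=z$ and $|G(z)|<4$ off $[\lambda_-,\lambda_+]$. On that interval, $\Re G(\lambda+i0)=\sigma(\lambda)/2$. Here $\lambda_\pm=\pm2+O(\varepsilon)$, while $h=1+O(\varepsilon)$ and $\sigma(z)=z+O(\varepsilon)$ are holomorphic on $|z|<2.9$.*

*The objects $\lambda_\pm,h,\sigma,G$ are also defined for nonreal $\eta$, obey the same estimates, and depend holomorphically on holomorphic parameters of $\eta$.*

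*Proof.* The equation $\zeta(w)=z$ reads $w^2-zw+1+w\eta(w)=0$. For $|z|<3$, Rouché's theorem gives exactly two roots in $|w|<4$. Their power sums are contour integrals over $|w|=4$. Hence their sum $\sigma(z)$ and squared difference $\Delta(z)$ are holomorphic, with

$$
\sigma(z)=z+O(\varepsilon),\qquad\Delta(z)=z^2-4+O(\varepsilon).
$$

It follows that $\Delta=(z-\lambda_-)(z-\lambda_+)h^2$ on $|z|<2.9$, with $\lambda_\pm$ and $h$ as stated. They are real when $\eta$ is real. Off the cut, define the root

$$
G(z)=\tfrac12\Big(\sigma(z)-h(z)\sqrt{(z-\lambda_-)(z-\lambda_+)}\Big),
$$

using the branch of the square root that is asymptotic to $z$.

On $2.5<|z|<2.9$, this function is within $O(\varepsilon)$ of the semicircular Cauchy transform, whose modulus there is at most $1/2$. For every $|z|>2.5$, Rouché's theorem gives exactly one root in $|w|<1$. That root continues $G$ to infinity, with $G(z)\sim1/z$. Cauchy's formula around the cut now shows that $G$ is the Cauchy transform of $\varpi$ and that $\int\varpi=1$. Each step is holomorphic in parameters. ∎

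We now prove the proposition. Let $\mathbf e_\theta=(\cos\theta,\sin\theta)$. For $|\Im\theta|<0.1$, Cauchy's estimate gives

$$
\eta_\theta(w)=\frac d{dw}H(w\mathbf e_\theta)-w=O(\varepsilon_0),\qquad |w|<4.5 .
$$

Lemma A.1 supplies $\lambda_\pm(\theta)$ and $\sigma_\theta$, and for real $\theta$ a density $\varpi_\theta$. We show that these densities are the projections of a single probability density.

*Existence of a signed density.* By the moment–cumulant formula, the $k$th moment of $\varpi_\theta$ equals $M_k(\mathbf e_\theta)$ for a homogeneous polynomial $M_k$ of degree $k$. This moment is bounded by $3^k$, and so are its Fourier coefficients in $\theta$. These are the coefficients of $M_k(\omega)$ in the variables $\omega_1\pm i\omega_2$. Hence $|M_k(\omega)|\le(k+1)(3\sqrt2|\omega|)^k$ on $\mathbb C^2$, and

$$
\chi(\omega)=\sum_{k\ge0}\frac{(-i)^kM_k(\omega)}{k!}
$$

is entire of exponential type.

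For real $s$ and $\theta$ we have $\chi(s\mathbf e_\theta)=\hat\varpi_\theta(s)$. The form of $\varpi_\theta$ gives $|\hat\varpi_\theta(s)|\le C(1+|s|)^{-3/2}$ uniformly in $\theta$, so $\chi\in L^2(\mathbb R^2)$. By the Paley–Wiener theorem (Stein and Weiss, 1971, Chapter III), $\chi$ is the Fourier transform of a real, compactly supported $g\in L^2$. The projections of $g$ are the $\varpi_\theta$.

*Support.* By Cauchy's estimate in $\theta$, we have $\lambda_++\lambda_+''=2+O(\varepsilon_0)>0$. So $\lambda_+$ is the support function of a convex body $\mathcal C\subset[-3,3]^2$. Also $\lambda_-(\theta)=-\lambda_+(\theta+\pi)$.

Helgason's support theorem (Helgason, 1999, Chapter I) says that a smooth compactly supported function vanishes outside a compact convex set if its integral over every line missing that set is zero. Apply it to the convolution $g_\epsilon$ of $g$ with a nonnegative mollifier of radius $\epsilon$, and to the closed $\epsilon$-neighbourhood of $\mathcal C$. Letting $\epsilon\to0$ shows that $g=0$ almost everywhere outside $\mathcal C$.

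*Positivity.* Let $\varpi_{\theta,\epsilon}$ be the projections of $g_\epsilon$, which are mollifications of $\varpi_\theta$. Fourier inversion in polar coordinates gives

$$
g_\epsilon(\mathbf y)=\frac1{2\pi}\int_0^\pi(\mathcal L\varpi_{\theta,\epsilon})(\mathbf e_\theta\cdot\mathbf y)\,d\theta,\qquad
\mathcal L\varpi(\lambda)=\frac1\pi\frac d{d\lambda}\,{\rm p.v.}\!\int\frac{\varpi(s)}{\lambda-s}\,ds .
$$

On $(\lambda_-,\lambda_+)$ we have $\mathcal L\varpi_\theta=\sigma_\theta'/(2\pi)=(1+O(\varepsilon_0))/(2\pi)$, and $\mathcal L$ commutes with convolution. Therefore $g_\epsilon=(1+O(\varepsilon_0))/(4\pi)>0$ at all points of $\mathcal C$ farther than $\epsilon$ from its boundary. Hence $g\ge0$ almost everywhere. A vector $(U,V)$ with density $g$ has cumulant function $H$. ∎

### A4. Proof of Proposition 4.5

Take $\mathcal U$ so small that, for $\rho\in\mathcal U$, the variable $T_\rho$ is a strictly increasing function of $\xi$ on its support, $|S_\rho|\le3a_0$, and $\sum_j|\rho_j|d^j\le2rd$.

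*Step 1: the joint law.* Apply Proposition 4.4 to $\Phi-2\alpha/3-\beta/3$ in the coordinates $(u,v)$. Set $S=a_0(U+V)$ and $T=b_0V$. Then $(\frac23+S,\frac13+T)$ has cumulant function $\Phi$.

The moment–cumulant formula, read modulo $\alpha^2$, together with (4.3) gives

$$
\mathbb ET^k=\mathbb ET_\rho^k,\qquad \mathbb E\,ST^k=\mathbb E\,S_\rho T_\rho^k\qquad(k\ge0).
$$

By the first identity and monotonicity, we may realize $\xi$ as a function of $T$ so that $T=T_\rho$. The second identity then yields

$$
S=S_\rho+Z,\qquad \mathbb E(Z\mid\xi)=0,\qquad |Z|\le9a_0. \tag{A.3}
$$

*Step 2: commuting matrices.* There are $d$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963). Let $\Gamma$ be the adjacency matrix of one with girth greater than $2J$. For $j\le J$, the matrix $P_j(\Gamma)$ is the indicator matrix of pairs at distance $j$. As the girth grows, the ESD of $\Gamma$ tends to the law of $\xi$.

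Split the support of $\xi$ into $L$ equal intervals $I_1,\dots,I_L$, and extend the two outer intervals to infinity. Let $\Pi_l$ be the spectral projection of $\Gamma$ for $I_l$.

Let $\mathbf H$ be a Hadamard matrix of order $M=2^k$. For each $l$, draw $Z_1,\dots,Z_M$ independently from the law of $Z$ given $\xi\in I_l$, and put

$$
\mathbf E_l=M^{-1}\mathbf H\operatorname{diag}(Z_i-\bar Z)\mathbf H^{\mathsf T}.
$$

This matrix has zero diagonal and norm at most $18a_0$. Its other entries have the form $M^{-1}\sum_i\pm Z_i$, with $\mathbb EZ_i=0$. By Hoeffding's inequality and the law of large numbers, we can fix realizations such that, as $M\to\infty$, all entries tend to zero uniformly and the ESD tends to the conditional law of $Z$.

Set $\mathbf E=\sum_l\Pi_l\otimes\mathbf E_l$. It commutes with $\Gamma\otimes\mathbf I_M$ and has norm at most $18a_0$. Since $\sum_l|\Pi_l(i,i')|\le1$, its entries also tend to zero uniformly.

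Let the girth and $M$ tend to infinity, and then let $L\to\infty$. A diagonal choice gives a sequence along which $\max_{i,j}|\mathbf E_{ij}|\to0$ and the joint eigenvalue distribution of $(\Gamma\otimes\mathbf I_M,\mathbf E)$ tends to the law of $(\xi,Z)$.

*Step 3: the correlation matrix.* Define

$$
\Sigma=\mathbf I+\sum_{j=1}^J\rho_jP_j(\Gamma)\otimes\mathbf I_M+\frac\pi2\mathbf E. \tag{A.4}
$$

It has unit diagonal, and $\|\Sigma-\mathbf I\|\le2rd+9\pi a_0<\delta$. The summands have disjoint supports, because each $\mathbf E_l$ has zero diagonal. Furthermore,

$$
\max_i\sum_j|\mathbf E_{ij}|^3\le\|\mathbf E\|^2\max_{i,j}|\mathbf E_{ij}|\to0 .
$$

So (4.1) gives, with errors $o(1)$ in spectral norm,

$$
\begin{aligned}
2\Sigma_2&=\tfrac23\mathbf I+\sum_ja(\rho_j)P_j(\Gamma)\otimes\mathbf I_M+\mathbf E+o(1),\\
\Sigma_3&=\tfrac13\mathbf I+\sum_jb(\rho_j)P_j(\Gamma)\otimes\mathbf I_M+o(1).
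\end{aligned} \tag{A.5}
$$

By (A.3), the ESD of $\mathbf M(\alpha,\beta)$ tends to the law of $\alpha(\frac23+S)+\beta(\frac13+T)$.

This defines $\Sigma$ along a sequence of dimensions. For general $p$, take the last matrix in the sequence whose dimension is at most $\sqrt p$, if there is one. Repeat it along the diagonal as often as possible, and fill the remainder with an identity block. The limits are unchanged, so the population lies in $\mathcal G_\delta$ and has cumulant function $\Phi$. ∎

### A5. Proof of Proposition 4.6

We need three lemmas. The first two describe how $g_0$ and $g_1$ depend on $\rho$. The third constructs the deformation.

**Lemma A.2.** *The functions $g_0$ and $g_1$ extend to jointly holomorphic functions for $|b_0\beta|<20$ and $\rho$ in a complex neighbourhood of $\rho^0$.*

*Proof.* Write $S_\rho=A(X)$ and $T_\rho=b_0B(X)$. The polynomials $A,B$ have degree at most $J$ and depend holomorphically on $\rho$. At $\rho^0$ we have $B(y)=y$. Let $H$ be the cumulant function of $(A(X),B(X))$. It suffices to continue $\partial_1H(0,w)$ and $\partial_2H(0,w)$ to $|w|<20$.

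Both functions are holomorphic on a fixed small disc, uniformly for $\rho$ near $\rho^0$. By (A.1), there is a constant $C_0$ such that, for $|z|>C_0$ and $w=\mathbb E(z-B(X))^{-1}$,

$$
\partial_2H(0,w)=z-\frac1w,\qquad \partial_1H(0,w)=\frac1w\,\mathbb E\frac{A(X)}{z-B(X)} . \tag{A.6}
$$

Let $\zeta(\omega)=1/\omega+\Lambda_X'(\omega)$, which is holomorphic for $0<|\omega|<50$. Fix $\epsilon>0$ so small that $|w|\le4\epsilon$ lies in the small disc, and that $0<|\omega|\le4\epsilon$ implies $G_X(\zeta(\omega))=\omega$ and $|\zeta(\omega)|>C_0+1$.

On the annulus $\epsilon\le|\omega|\le21$, the point $y=\zeta(\omega)$ stays in a bounded disc. For $\rho$ close to $\rho^0$, the divided difference $B[y,x]=(B(y)-B(x))/(y-x)$ is close to $1$ when $x$ and $y$ lie in a larger fixed disc. For a polynomial $R$, define

$$
W_R(\omega)=\frac{\omega R(y)}{B'(y)}+\mathbb E\left[\frac1{y-X}\left(\frac{R(X)}{B[y,X]}-\frac{R(y)}{B'(y)}\right)\right],\qquad y=\zeta(\omega).
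$$

The singularity at $y=X$ is removable, so $W_R$ is holomorphic on the annulus. For $\epsilon\le|\omega|\le4\epsilon$, it equals $\mathbb E[R(X)/(B(y)-B(X))]$.

At $\rho^0$ we have $W_1(\omega)=\omega$. For $\rho$ close to $\rho^0$, Rouché's theorem therefore gives a holomorphic inverse $\omega(w)$ of $W_1$ on $2\epsilon<|w|<20$, uniformly close to $w$. The functions

$$
B\big(\zeta(\omega(w))\big)-1/w\qquad\text{and}\qquad W_A(\omega(w))/w
$$

are holomorphic there, jointly with $\rho$. By (A.6), they agree with $\partial_2H(0,w)$ and $\partial_1H(0,w)$ on $2\epsilon<|w|<3\epsilon$. They give the required continuation. ∎

We shrink $\mathcal U$ so that it lies in this neighbourhood.

**Lemma A.3.** *There are real points $\rho^*$ arbitrarily close to $\rho^0$ at which the following map is a submersion: the map sending $\rho$ to the Taylor coefficients of $g_0$ of orders $2,\dots,m+1$ and those of $g_1$ of orders $1,\dots,m$.*

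*Proof.* By an invertible triangular change of variables, we may replace these coefficients by $\mathbb ET_\rho^{k+1}$ and $\mathbb E\,S_\rho T_\rho^{k}$ for $1\le k\le m$. Take $\rho_1=r$, $\rho_2=\dots=\rho_{m+1}=s$ and $\rho_j=0$ for $j>m+1$, where $s>0$ is small.

A linear relation among the gradients gives two polynomials $A,B$ of degree at most $m$, without constant terms, such that

$$
b'(\rho_j)\,\mathbb E\big[P_j(\xi)\{A(T_\rho)+S_\rho B'(T_\rho)\}\big]+a'(\rho_j)\,\mathbb E\big[P_j(\xi)B(T_\rho)\big]=0,\qquad 1\le j\le J. \tag{A.7}
$$

We must show that $A=B=0$.

Since $b'(0)=0\ne a'(0)$, the variable $B(T_\rho)$ is orthogonal to $P_j(\xi)$ for $m+1<j\le J$. If $B\neq0$, it is a polynomial in $\xi$ of degree $(m+1)\deg B\le J$. Hence $\deg B\le1$, and we may write $B(y)=B_1y$.

The remaining equations in (A.7) become

$$
\mathbb E\big[P_j(\xi)A(T_\rho)\big]+B_1\Big(a+\frac{a'b}{b'}\Big)(\rho_j)\,\mathbb EP_j(\xi)^2=0,\qquad 1\le j\le m+1 .
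$$

This is a square system in the coefficients $A_1,\dots,A_m,B_1$, and its entries stay bounded as $s\to0$. Since $T_\rho=b(r)\xi+O(s^3)$, the entries below the diagonal are $O(s^3)$. The first $m$ diagonal entries tend to $b(r)^j\,\mathbb EP_j(\xi)^2\neq0$. By (4.1), the last is $(8s/(3\pi)+O(s^3))\,\mathbb EP_{m+1}(\xi)^2$. The determinant is therefore $Cs+O(s^3)$ with $C\ne0$, and $A=B=0$ for small $s$. ∎

Put $\bar c=\sum_jc_j$ and

$$
Q(\alpha,\beta,y)=\prod_{j=1}^m(\alpha-\beta-c_j\alpha\beta y).
$$

For a real-analytic curve $\rho(t)$ in $\mathcal U$, write $g_i=g_i(\rho(t);\beta)$ and define

$$
\varphi_0(t,\beta)=\frac{\partial_tg_0}{(-\beta)^m},\qquad
\varphi_1(t,\beta)=\frac{\partial_tg_1-m(-\beta)^{m-1}\varphi_0}{(-\beta)^m}-\bar c\,\varphi_0g_1. \tag{A.8}
$$

**Lemma A.4.** *Suppose that $\varphi_0$ and $\varphi_1$ have no pole along $\beta=0$, and let $\varphi_2(\beta)$ be real holomorphic on $|b_0\beta|<20$. Let $\Phi_0$ be admissible with parameter $\rho(0)$ and holomorphic on $\Omega_7$, with $|\Phi_0-\Phi_{\rm sc}|\le\varepsilon_0/2$ there. Then the equation*

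$$
\partial_t\Phi_t=(\varphi_0+\alpha\varphi_1+\alpha^2\varphi_2)\,Q(\alpha,\beta,\partial_\alpha\Phi_t) \tag{A.9}
$$

*with initial value $\Phi_0$ has a holomorphic solution on $\{|t|<t_0\}\times\Omega_6$ for some $t_0>0$. For real $t$, the solution is admissible with parameter $\rho(t)$, and $\Lambda_{c_j}[\Phi_t]=\Lambda_{c_j}[\Phi_0]$ for every $j$.*

*Proof.* The Cauchy–Kovalevskaya theorem gives a unique holomorphic solution near each point of $\{0\}\times\overline{\Omega_6}$. By compactness and uniqueness, these solutions form one real holomorphic solution for $|t|<t_0$. After reducing $t_0$, we have $|\Phi_t-\Phi_{\rm sc}|\le\varepsilon_0$ on $\Omega_5$ for all such $t$.

At $\alpha=0$,

$$
Q=(-\beta)^m,\qquad \partial_yQ=0,\qquad \partial_\alpha Q=m(-\beta)^{m-1}+\bar c\,y(-\beta)^m .
$$

So (A.9) gives $\partial_t\Phi_t(0,\beta)=\partial_tg_0$. It also shows that $Y=\partial_\alpha\Phi_t(0,\beta)$ satisfies

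$$
\partial_tY=(-\beta)^m\varphi_1+\varphi_0\big\{m(-\beta)^{m-1}+\bar c\,Y(-\beta)^m\big\}.
$$

By (A.8), $g_1$ satisfies this same linear differential equation, and it has the same initial value. Hence $\Phi_t(0,\beta)=g_0$ and $Y=g_1$, so $\Phi_t$ is admissible.

Finally, by (2.2), the $j$th factor of $Q$ in (A.9) vanishes at $(x_{c_j}(w)w,w)$. Formula (2.4) gives $\partial_t\Lambda_{c_j}[\Phi_t]=0$. ∎

We now prove the proposition. Choose $\rho^*\in\mathcal U$ as in Lemma A.3, and set

$$
\Phi^*=\Phi^0+g_0(\rho^*;\beta)-g_0(\rho^0;\beta)+\alpha\{g_1(\rho^*;\beta)-g_1(\rho^0;\beta)\}.
$$

On $\Omega_7$ we have $|b_0\beta|<14$. By Lemma A.2, we may take $\rho^*$ so close to $\rho^0$ that $|\Phi^*-\Phi_{\rm sc}|\le\varepsilon_0/2$ on $\Omega_7$. Then $\Phi^*$ is admissible with parameter $\rho^*$. Since $\partial_\alpha=a_0(\partial_u+\partial_v)$, Cauchy's estimate and (4.2) give $|y(w)-2/3|\le11a_0<2/3$ on $\mathcal D$. Thus $y$ has no zero there.

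Given $D$, put $e_0=D(0)$ and $e_1=D'(0)+\frac23\bar c\,e_0$. By Lemma A.3, there is a real-analytic curve $\rho(t)$ through $\rho^*$ such that, for all small $t$,

$$
\partial_tg_0=e_0(-\beta)^m+O(\beta^{m+2}),\qquad
\partial_tg_1=me_0(-\beta)^{m-1}+e_1(-\beta)^m+O(\beta^{m+1}).
$$

Indeed, these equations prescribe constant velocities for the coefficients in that lemma. They assign velocity zero to the fixed terms $\beta/3$ of $g_0$ and $2/3$ of $g_1$, because $e_0=0$ when $m=1$.

By (A.8), $\varphi_0=D(0)+O(\beta^2)$ and $\varphi_1=D'(0)+O(\beta)$. Therefore

$$
\varphi_2(\beta)=\frac{D(\beta)-\varphi_0(0,\beta)-\beta\varphi_1(0,\beta)}{\beta^2}
$$

is holomorphic on $|b_0\beta|<20$. Apply Lemma A.4 with $\Phi_0=\Phi^*$. At $t=0$ and $\alpha=\beta=w$, equation (A.9) is exactly (4.4). ∎

### A6. Proof of Theorem 4.1

Use Proposition 4.5 to realize $\Phi^*$ by a population in $\mathcal G_\delta$. This population does not depend on $f$.

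For each $D$ allowed in Proposition 4.6 and each small real $t$, realize $\Phi_t$ in the same way, and call its population law $\mu_t$. By Proposition 2.2, all these populations have the same laws $\nu_{c_1},\dots,\nu_{c_m}$. Suppose that $\int f\,d\mu_t=\int f\,d\mu_0$ for all $D$ and all small $t$. We show that $f$ is a polynomial of degree at most $q$.

By Section A4, $\mu_t$ is the law of $1+a_0U+(a_0+b_0)V$. Up to translation, it is a law from Lemma A.1 scaled by $\ell=\{a_0^2+(a_0+b_0)^2\}^{1/2}$. Hence $\mu_0$ is supported on an interval $I\subset(0,\infty)$ that contains its mean $1$. Its Cauchy transform $G$ is injective on the Riemann sphere minus $I$. Also $|G|<4/\ell$, so the range of $G$ is relatively compact in $\mathcal D$.

Choose an ellipse $\mathcal E$ around $I$ such that $f$ is holomorphic on and inside it. Let $\dot\Lambda(w)$ denote the function in (4.4). Differentiating the identity $1/G_{\mu_t}+\Lambda_{\mu_t}'(G_{\mu_t})=z$ at $t=0$ gives $\partial_tG_{\mu_t}=-(\dot\Lambda\circ G)'$. Cauchy's formula and integration by parts then yield

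$$
0=\frac d{dt}\int f\,d\mu_t\,\Big|_{t=0}=\frac1{2\pi i}\oint_{\mathcal E}f'(z)\,\dot\Lambda(G(z))\,dz .
$$

By (4.4), the complex span of the functions $\dot\Lambda$ consists of all polynomial multiples of $w^{q+1}y(w)^m$. Since $y$ has no zero in $\mathcal D$, the function $y^{-m}$ is a locally uniform limit of polynomials there. It follows that

$$
\oint_{\mathcal E}f'(z)\,G(z)^{q+1}R(G(z))\,dz=0\quad\text{for every polynomial }R. \tag{A.10}
$$

The map $G$ sends the exterior of $\mathcal E$, including infinity, onto a bounded Jordan domain. For $k\ge q+1$, the function

$$
w\mapsto w^{-q-1}\big(G^{-1}(w)-1\big)^{-k}
$$

is holomorphic near the closure of this domain. By Runge's theorem, it can replace $R$ in (A.10). We obtain $\oint_{\mathcal E}f'(z)(z-1)^{-k}dz=0$, that is, $f^{(k)}(1)=0$ for all $k\ge q+1$. Since $f$ is real-analytic on $(0,\infty)$, it is a polynomial of degree at most $q$. ∎

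### A7. Proof of Theorem 4.2

For a population constructed with parameter $\rho^0$, equations (A.4) and (A.5) give

$$
\Sigma-\mathbf I=\frac\pi2\Big(2\Sigma_2-\frac23\mathbf I\Big)+\gamma\Big(\Sigma_3-\frac13\mathbf I\Big)+o(1),\qquad
\gamma=\frac{r-2\arcsin(r/2)}{b(r)}<0 .
$$

The LSDs of $\Sigma,\Sigma_1,\Sigma_2,\Sigma_3$ thus correspond to the restrictions of $\Phi$ to the lines through $(\pi/2,\gamma)$, $(1,1)$, $(1,0)$ and $(0,1)$, respectively.

(a) Apply Lemma A.4 with $\Phi_0=\Phi^0$, $\rho(t)\equiv\rho^0$ and $\varphi_2=1$. At $t=0$, the lowest-order term of $\partial_t\Phi_t$ is $\alpha^2(\alpha-\beta)^m$. It is nonzero at $(\pi/2,\gamma)$ and at $(1,0)$. The free cumulants of order $m+2$ of the LSDs of $\Sigma$ and $\Sigma_2$ therefore have nonzero derivatives in $t$, while every $\nu_{c_j}$ stays fixed.

(b) Take $m=1$, $\Phi_0=\Phi^0$, $\rho(t)=(r+t,0,\dots,0)$ and $\varphi_2=0$. Here $\partial_tg_0=O(\beta^2)$ and $\partial_tg_1=O(\beta)$, so Lemma A.4 applies.

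Put $s=r+t$. By (A.4) and (A.5), the LSD of $\Sigma$ is the law of $1+s\xi+\frac\pi2Z$, and $\mu_t$ is the law of $1+\frac2\pi(\arcsin s)\xi+Z$. Since $\mathbb E(Z\mid\xi)=0$ and $\mathbb E\xi^2=d$,

$$
\psi[\Sigma^2]=1+\frac{\pi^2}4\kappa_2(\mu_t)-d\,(\arcsin^2s-s^2).
$$

By Theorem 3.1, $\kappa_2(\mu_t)$ is constant. Hence $\psi[\Sigma^2]$ is strictly decreasing in $t$.

(c) For small $\epsilon\ne0$, the function

$$
\tilde\Phi=\Phi^0+\epsilon\,\alpha^2\beta(\alpha-\beta)\Big(\gamma\alpha-\frac\pi2\beta\Big)
$$

is admissible with parameter $\rho^0$. It agrees with $\Phi^0$ on all four lines. By (A.2),

$$
\Lambda_c[\tilde\Phi](w)-\Lambda_c[\Phi^0](w)=\epsilon\Big(\gamma-\frac\pi2\Big)\frac{2c}3\,w^6+O(w^7),
$$

which is nonzero for every $c>0$. Propositions 4.5 and 2.2 complete the proof. ∎
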